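# A Multirate Dual Algorithm for Linear Model Predictive Control With Geometric Convergence and Linear Cost in the Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated dual gradient-projection algorithm of Patrinos and Bemporad reduces the constraint violation of a linear model predictive control problem as $O(1/\nu^2)$ in $\nu$ iterations, each of cost linear in the horizon $N$. This paper gives a deterministic algorithm for the same problems: feasible linear-quadratic programs with convex costs, positive definite input weights and polyhedral stage constraints. It has the following properties: 1) the violation is at most $\frac43L_\Psi\Delta\,2^{-\nu}$, where $L_\Psi$ is the Lipschitz constant of the dual gradient and $\Delta$ is the least norm of an optimal multiplier; 2) the cost of every iterate is at most the optimal cost; and 3) for fixed stage dimensions, every iteration takes $O(N)$ operations in the worst case. Accuracy $\varepsilon$ therefore costs $O(N\log(2+L_\Psi\Delta/\varepsilon))$ operations, with no factor $\log N$ and no strict feasibility assumption. Operations are counted in exact real arithmetic. The constants are large, and the dependence on the stage dimensions is worse than that of gradient projection.**

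***Index Terms*—Computational complexity, interior-point methods, optimization algorithms, predictive control for linear systems.**

## I. Introduction

A model predictive control (MPC) law is evaluated by solving a quadratic program (QP) within one sampling period. A certificate for such a controller must bound the total work as a function of the horizon $N$ and the accuracy $\varepsilon$. Throughout this introduction, the numbers of states, inputs and constraints per stage are fixed.

Patrinos and Bemporad [1] obtained such a certificate for their accelerated dual gradient-projection algorithm (GPAD). One iteration takes $O(N)$ operations. Started at zero, GPAD produces averaged iterates with [1, Th. 4 and Cor. 6]

$$V(\bar z_{(\nu)})\le V^\star,\qquad \|[g(\bar z_{(\nu)})]_+\|_\infty\le \frac{8L_\Psi\Delta}{(\nu+2)^2}.$$

Here $V$ is the cost, $g\le0$ collects the inequality constraints, $L_\Psi$ is the Lipschitz constant of the dual gradient, and $\Delta$ is the least norm of an optimal multiplier. The total work is $O(N\sqrt{L_\Psi\Delta/\varepsilon})$.

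Primal rates for dual gradient methods were developed further in [2]–[4]. Linear convergence holds under an error bound [2], at a rate that depends on the error-bound constant. Recent work on smooth minimization over an $\ell_1$ ball reaches order $\nu^{-3}$ in the number of oracle calls, up to logarithms in the nonquadratic case [5]–[7].

Interior-point methods converge geometrically, and a Riccati recursion computes their Newton step in $O(N)$ operations [8]. Their standard worst-case bound, however, is $O(\sqrt N)$ steps for each halving of the duality gap [9], which gives $O(N^{3/2})$ operations per bit. Partial updating of the Newton matrix goes back to Karmarkar [10] and has been used to certify the execution time of dense QPs [11].

The closest earlier result is due to Dong, Lee and Ye [12]. They solve linear and block-separable convex programs of small treewidth, a class that contains the staircase structure of MPC, in nearly linear time. Gu, Song and Zhang [13] extended this approach to structured quadratic objectives. The algorithm of [12] is randomized, and its expected cost per bit is $N$ times a polylogarithmic factor. It assumes a bounded feasible set with an interior point and returns an exactly feasible solution.

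In this paper we show that $O(N)$ operations per bit suffice, deterministically, for the accuracy criterion of [1]. For every feasible problem of the form (1) below, our algorithm has iterations of cost $O(N)$ and satisfies

$$V(z_{(\nu)})\le V^\star,\qquad \|[g(z_{(\nu)})]_+\|_2\le \tfrac43\,L_\Psi\Delta\,2^{-\nu}.$$

The guarantee of [1] thus holds with the same parameters, in a stronger norm, and with a geometric rate. The algorithm needs to know neither $L_\Psi$ nor $\Delta$. Compared with [12], it removes the polylogarithmic overhead, the randomization, and the interiority and boundedness assumptions. Linear dependence on $N$ is optimal, since the output has $N$ stages. To our knowledge, this is the first such bound for general state and input constraints.

Several ingredients are borrowed.

- Newton directions computed from outdated values are those of the robust interior-point methods [14], [15].
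- Representing the iterate at several scales is the idea of [12].
- The proximity function and its search direction are due to Peng, Roos and Terlaky [16].
- Merging time intervals comes from parallel Riccati methods [17], [18].
- Regularizing the dual is classical; see [19].
- Giving each level of a hierarchy its own update frequency, in order to remove a logarithm, recalls [20].

The contribution is the scheme that combines these ingredients and its analysis. Exact Gram matrices replace random sketches. A polynomial proximity function, analyzed in continuous time, makes the number of updates decay geometrically with the level of the tree. Finally, the barrier parameter is tied to the norm of the current multiplier, which keeps the number of iterations free of $\log N$.

## II. Notation

The transpose of $A$ is $A'$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $[v]_+$ is the componentwise positive part of $v$. Vector inequalities are componentwise. For a vector $y$ indexed by the constraints, $y_i$ is a scalar component and $y_{[k]}$ is the block belonging to stage $k$. An *operation* is an addition, subtraction, multiplication, division, square root or comparison of real numbers. From now on, all constants hidden in $O(\cdot)$ are absolute.

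## III. Basic Setup

We study the problem of [1], with data that may vary in time:

$$
\begin{aligned}
V^\star=\min\ & V(z)=\sum_{k=0}^{N-1}\ell_k(x_k,u_k)+\tfrac12x_N'Q_Nx_N+q_N'x_N\\
\text{s.t. }\ &x_0=p,\quad x_{k+1}=A_kx_k+B_ku_k+f_k,\quad 0\le k<N,\\
&F_kx_k+G_ku_k\le c_k,\quad 0\le k<N,\qquad F_Nx_N\le c_N .
\end{aligned}\tag{1}
$$

The vector $z$ stacks the states $x_k\in\mathbb R^{n_x}$ and the inputs $u_k\in\mathbb R^{n_u}$, and

$$\ell_k(x,u)=\frac12\begin{bmatrix}x\\u\end{bmatrix}'W_k\begin{bmatrix}x\\u\end{bmatrix}+q_k'x+r_k'u,\qquad W_k=\begin{bmatrix}Q_k&S_k'\\S_k&R_k\end{bmatrix}.$$

**Standing assumptions.** Problem (1) is feasible, $N\ge1$, $W_k\succeq0$, $R_k\succ0$ and $Q_N\succeq0$.

Let $m\ge1$ be the total number of inequalities, $\bar m$ the largest number in one stage (the terminal stage included), and $n_s=n_x+n_u$. Let $\mathcal Z$ be the affine set defined by the equalities, and write the inequalities as $g(z)\le0$.

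A nonzero direction of $\mathcal Z$ has a first nonzero input, and its state component at that stage is zero. Hence $V$ is strongly convex on $\mathcal Z$, with some parameter $\mu_V>0$. For $y\in\mathbb R^m$ define

$$z^y=\arg\min_{z\in\mathcal Z}\{V(z)+y'g(z)\},\qquad \Psi(y)=V(z^y)+y'g(z^y).$$

The map $y\mapsto z^y$ is affine and $\Psi$ is a concave quadratic. So there are $H\succeq0$ and $d=-g(z^0)$ with

$$\Psi(y)=\Psi(0)-\tfrac12y'Hy-d'y,\qquad \nabla\Psi(y)=g(z^y)=-Hy-d. \tag{2}$$

Put $L_\Psi=\|H\|$. By QP duality, $\Psi$ attains the value $V^\star$ as its maximum over $y\ge0$. Let $y^\star$ be the maximizer of least norm and $\Delta=\|y^\star\|$. The solution of (1) is $z^\star=z^{y^\star}$.

The matrix $H$ is never formed. A Riccati recursion gives $z^y$, and hence $Hy=g(z^0)-g(z^y)$, in $O(Nn_s^2(n_s+\bar m))$ operations [1, Sec. V].

*Definition 1 ([1]):* A point $z\in\mathcal Z$ is $(\varepsilon_V,\varepsilon_g)$-optimal if $V(z)-V^\star\le\varepsilon_V$ and $\|[g(z)]_+\|_\infty\le\varepsilon_g$.

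## IV. Multirate Dual Path Following

The algorithm works with positive pairs $(y,s)$ that satisfy $s=(H+\sigma I)y+d$, and it halves $\sigma$ at every iteration. For $\mu>0$, centrality is measured by

$$\Phi_\mu(y,s)=\sum_{i=1}^m\big(\omega_i+\omega_i^{-1}\big),\qquad \omega_i=\frac{y_is_i}{\mu}.$$

We require only $\Phi_\mu=O(m)$, so individual products $y_is_i$ may be far from $\mu$. The main work is done by a procedure CENTER. It is constructed in Section V, where the following proposition is proved. Set

$$\mathcal W=N\,\bar m^{2/3}\,n_s^2\,(n_s+\bar m).$$

*Proposition 2:* Let $\sigma,\mu>0$ and $y,s>0$ satisfy

$$\Phi_\mu(y,s)\le32m,\qquad \|s-(H+\sigma I)y-d\|^2\le200\,m\sigma\mu. \tag{3}$$

Then CENTER$(y,s,\sigma,\mu)$ returns, after $O(\mathcal W)$ operations, vectors $y^+,s^+>0$ with

$$s^+=(H+\sigma I)y^++d,\qquad \Phi_\mu(y^+,s^+)\le4m.$$

**Algorithm 1: Multirate Dual Path Following**

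*Initialization.* Let $v=[-d]_+$ and $\gamma=\|v\|$. If $\gamma=0$, return $z^0$, which is optimal. Otherwise set

$$w_i=\frac12\Big(-d_i+\sqrt{d_i^2+\frac{\gamma^2}{36m}}\Big),\qquad \sigma_0=\max\Big\{\frac{\|Hv\|}{\|v\|},\frac{\|Hw\|}{\|w\|}\Big\},$$

$$\beta_0=\frac{2\gamma}{3\sigma_0},\qquad y_{(-1)}=w/\sigma_0,\qquad s_{(-1)}=w+d.$$

*For* $\nu=0,1,\dots$

1. $\mu_\nu=\sigma_\nu\beta_\nu^2/(64m)$.
2. $(y_{(\nu)},s_{(\nu)})=$ CENTER$(y_{(\nu-1)},s_{(\nu-1)},\sigma_\nu,\mu_\nu)$.
3. $z_{(\nu)}=z^{y_{(\nu)}}$.
4. $\sigma_{\nu+1}=\sigma_\nu/2$ and $\beta_{\nu+1}=\|y_{(\nu)}\|$.

In the rest of this section $\gamma>0$. Note that $\sigma_\nu\le L_\Psi2^{-\nu}$. For $\sigma>0$, let $\hat y(\sigma)$ maximize $\Psi(y)-\frac\sigma2\|y\|^2$ over $y\ge0$, and let $\rho(\sigma)=\|\hat y(\sigma)\|$. The next lemma collects elementary facts about this regularized solution.

*Lemma 3:* We have $Hv\ne0$, and for every $\sigma>0$:

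- (i) $\rho(\sigma)\le\rho(\sigma/2)\le2\rho(\sigma)$.
- (ii) $\rho(\sigma)\le\Delta$ and $\sigma\rho(\sigma)^2\le V^\star-\Psi(0)$.
- (iii) If $y,s\ge0$ and $s=(H+\sigma I)y+d$, then $\sigma\|y-\hat y(\sigma)\|^2\le y's$.
- (iv) If $\|Hv\|\le\sigma\gamma$, then $\gamma/(2\sigma)\le\rho(\sigma)\le\gamma/\sigma$.

*Proof:* See Appendix A. ∎

*Lemma 4:* Every call of CENTER in Algorithm 1 satisfies (3). Moreover, for every $\nu\ge0$,

$$\|y_{(\nu)}\|\le\tfrac43\rho(\sigma_\nu),\qquad y_{(\nu)}'s_{(\nu)}\le\tfrac14\sigma_\nu\|y_{(\nu)}\|^2. \tag{4}$$

*Proof:* Write $\rho_\nu=\rho(\sigma_\nu)$. We show by induction that call $\nu$ satisfies (3) and that

$$\tfrac13\rho_\nu\le\beta_\nu\le\tfrac43\rho_\nu. \tag{5}$$

Let $\nu=0$. Lemma 3 gives $\sigma_0>0$, and its part (iv) gives (5). We have $w_i>0$ and $w_i(w_i+d_i)=\gamma^2/(144m)=\sigma_0\mu_0$. So the initial pair is positive and has $\Phi_{\mu_0}=2m$.

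Its residual in (3) is $-Hw/\sigma_0$, whose norm is at most $\|w\|$. Since $w_i\le v_i+\gamma/(12\sqrt m)$, we have $\|w\|^2\le(13\gamma/12)^2=169\,m\sigma_0\mu_0$. Thus (3) holds.

Now assume the claim for $\nu$. By Proposition 2,

$$y_{(\nu)}'s_{(\nu)}\le4m\mu_\nu=\sigma_\nu\beta_\nu^2/16. \tag{6}$$

Lemma 3(iii) gives $\|y_{(\nu)}-\hat y(\sigma_\nu)\|\le\beta_\nu/4\le\rho_\nu/3$. Therefore

$$\tfrac23\rho_\nu\le\beta_{\nu+1}\le\tfrac43\rho_\nu. \tag{7}$$

With Lemma 3(i), this proves (5) for $\nu+1$. Comparing (7) with (5) gives $\frac12\le\beta_{\nu+1}/\beta_\nu\le4$. Hence (4) follows from (6) and (7).

The same ratio bound gives $\frac18\le\mu_{\nu+1}/\mu_\nu\le8$, so $\Phi_{\mu_{\nu+1}}(y_{(\nu)},s_{(\nu)})\le32m$. The residual in call $\nu+1$ is $\sigma_{\nu+1}y_{(\nu)}$, whose squared norm is $64m\sigma_{\nu+1}\mu_{\nu+1}$. Thus call $\nu+1$ satisfies (3). ∎

### A. Primal Infeasibility Bound

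*Theorem 5:* Under the standing assumptions, the initialization and each iteration of Algorithm 1 take $O(\mathcal W)$ operations. For every $\nu\ge0$, we have $z_{(\nu)}\in\mathcal Z$ and

$$\|[g(z_{(\nu)})]_+\|\le\frac43\min\Big\{L_\Psi\Delta\,2^{-\nu},\ \sqrt{L_\Psi\,(V^\star-\Psi(0))}\;2^{-\nu/2}\Big\}. \tag{8}$$

*Proof:* The operation count follows from Proposition 2, Lemma 4 and the cost of evaluating $z^y$. By (2),

$$g(z_{(\nu)})=\sigma_\nu y_{(\nu)}-s_{(\nu)}\le\sigma_\nu y_{(\nu)}. \tag{9}$$

With (4), this gives $\|[g(z_{(\nu)})]_+\|\le\frac43\sigma_\nu\rho(\sigma_\nu)$. Apply Lemma 3(ii) and $\sigma_\nu\le L_\Psi2^{-\nu}$. ∎

### B. Primal Suboptimality Bounds

*Theorem 6:* For every $\nu\ge0$,

$$-\tfrac43L_\Psi\Delta^2\,2^{-\nu}\le V(z_{(\nu)})-V^\star\le0.$$

*Proof:* Omit the index $\nu$. By (9) and (4),

$$y'g(z)=\sigma\|y\|^2-y's\ge\tfrac34\sigma\|y\|^2. \tag{10}$$

Hence $V(z)=\Psi(y)-y'g(z)\le\Psi(y)\le V^\star$. For the lower bound,

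$$V^\star=\Psi(y^\star)\le V(z)+g(z)'y^\star\le V(z)+\Delta\|[g(z)]_+\|,$$

and (8) applies. ∎

The cost therefore never needs to be tested. The algorithm can stop as soon as $\max_ig_i(z_{(\nu)})\le\varepsilon_g$.

### C. Convergence Rate of the Primal Sequence

*Theorem 7:* For every $\nu\ge0$,

$$\max\big\{V^\star-\Psi(y_{(\nu)}),\ \mu_V\|z_{(\nu)}-z^\star\|^2\big\}\le\tfrac13L_\Psi\Delta^2\,2^{-\nu}.$$

*Proof:* Omit $\nu$ and put $D=(y-y^\star)'H(y-y^\star)$. By (2), (9) and (10),

$$V^\star-\Psi(y)+\tfrac12D=g(z)'(y^\star-y)\le\sigma\big(\Delta\|y\|-\tfrac34\|y\|^2\big)\le\tfrac13\sigma\Delta^2.$$

Optimality of $y^\star$ gives $V^\star-\Psi(y)\ge D/2$. So both $V^\star-\Psi(y)$ and $D$ are at most $\sigma\Delta^2/3$.

The stationarity conditions of $z^y$ and $z^{y^\star}$ on $\mathcal Z$ give

$$\mu_V\|z-z^\star\|^2\le(\nabla V(z)-\nabla V(z^\star))'(z-z^\star)=-(y-y^\star)'(g(z)-g(z^\star))=D.$$

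The claim follows from $\sigma\le L_\Psi2^{-\nu}$. ∎

## V. Efficient Calculation of the Centering Step

Fix an input of CENTER that satisfies (3), and let $e=s-(H+\sigma I)y-d$ be its residual. The procedure moves $(y,s)$ during an artificial time $t\in[0,10]$ according to

$$\dot s=(H+\sigma I)\dot y-\frac e{10},\qquad \frac{\dot y_i}{\bar y_i}+\frac{\dot s_i}{\bar s_i}=\bar\omega_i^{-2}-1, \tag{11}$$

where $\bar\omega_i=\bar y_i\bar s_i/\mu$. The vectors $\bar y,\bar s>0$ are *stored values*, which approximate $y,s$ and are refreshed only occasionally.

Each refresh may change the velocity at every stage, so we cannot afford to write the velocity down. Instead, displacements are held in a binary tree over the horizon and passed down only when they have become large.

### A. Local Systems

Choose $J$ with $N+1\le2^J<2(N+1)$. Regard the terminal stage as an ordinary one, with $A_N,B_N,S_N,G_N$ zero and $R_N=I$. Append unconstrained stages $N+1,\dots,2^J-1$ with $R_k=I$ and all other data zero.

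The *nodes* of level $j\in\{0,\dots,J\}$ are the $2^{J-j}$ dyadic intervals of $2^j$ stages. The leaves have level $0$, and the root is denoted by $O$. For a node $K$, let $\mathcal C(K)$ be the set of its constraints, and define

$$\|(\delta y,\delta s)\|_K^2=\sum_{i\in\mathcal C(K)}\Big[\Big(\frac{\delta y_i}{\bar y_i}\Big)^2+\Big(\frac{\delta s_i}{\bar s_i}\Big)^2\Big].$$

The *local system* of $K=\{k_1,\dots,k_2\}$ consists of the following equations, for $k\in K$ and $i\in\mathcal C(K)$:

$$
\begin{aligned}
\delta x_{k+1}&=A_k\delta x_k+B_k\delta u_k, &&\text{(12a)}\\
\delta\lambda_k&=Q_k\delta x_k+S_k'\delta u_k+F_k'\delta y_{[k]}+A_k'\delta\lambda_{k+1}, &&\text{(12b)}\\
0&=S_k\delta x_k+R_k\delta u_k+G_k'\delta y_{[k]}+B_k'\delta\lambda_{k+1}, &&\text{(12c)}\\
\delta s_{[k]}&=\sigma\delta y_{[k]}-F_k\delta x_k-G_k\delta u_k-\tau e_{[k]}/10, &&\text{(12d)}\\
\delta y_i/\bar y_i+\delta s_i/\bar s_i&=\tau(\bar\omega_i^{-2}-1). &&\text{(12e)}
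\end{aligned}
$$

Its *input* is $\xi=(\delta x_{k_1},\delta\lambda_{k_2+1},\tau)\in\mathbb R^{2n_x+1}$.

*Lemma 8:* For all $\bar y,\bar s>0$, the local system has a unique solution, which is linear in $\xi$. Denote its part $(\delta y,\delta s)$, extended by zeros outside $\mathcal C(K)$, by $X_K\xi$. Define $T_K$ and the symmetric matrix $\Gamma_K$ by

$$T_K\xi=(\delta x_{k_2+1},\delta\lambda_{k_1}),\qquad \xi'\Gamma_K\xi=\|X_K\xi\|_K^2.$$

Then the following hold.

- (i) For a leaf, $X_K$, $T_K$ and $\Gamma_K$ can be computed in $O(n_s^2(n_s+\bar m))$ operations.
- (ii) If $K$ has children $K_1,K_2$, there are square matrices $E_1,E_2$ with
$$X_K=X_{K_1}E_1+X_{K_2}E_2. \tag{13}$$
The matrices $E_1,E_2,T_K,\Gamma_K$ can be computed from the children's $T$ and $\Gamma$ in $O(n_x^3)$ operations.
- (iii) With $\xi^\circ=(0,0,1)$, the vector $(\dot y,\dot s)=X_O\xi^\circ$ solves (11).

*Proof:* See Appendix B. ∎

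The matrices computed in (i) or (ii) form the *record* of the node. They depend on the stored values only through those in $\mathcal C(K)$. For an internal node, $X_K$ is used only in the analysis.

### B. Lazy Updates

Each node $K$ has a *buffer* $\xi_K\in\mathbb R^{2n_x+1}$. A node of level $j$ has the threshold $\eta_K=\eta_j=0.9^{\,j}/300$, so that $\sum_j\eta_j<1/30$.

**Algorithm 2: CENTER$(y,s,\sigma,\mu)$**

1. Compute $e$. Set $(\bar y,\bar s)=(y,s)$, $t=0$ and all buffers to zero. Compute all records, from the leaves up.
2. While $t<10$, perform the following *pass*:
   - Take the largest $\tau\le10-t$ with $\tau^2(\xi^\circ)'\Gamma_O\xi^\circ\le\eta_J^2$.
   - Set $\xi_O=\tau\xi^\circ$ and $t\leftarrow t+\tau$, and call FLUSH$(O)$.
3. Transfer all buffers down to the leaves using (13). Add $X_K\xi_K$ to $(\bar y,\bar s)$ for every leaf $K$, and return the result.

**Algorithm 3: FLUSH$(K)$**

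1. If $K$ is a leaf, add $X_K\xi_K$ to $(\bar y,\bar s)$ and set $\xi_K=0$.
2. If $K$ is internal:
   - Add $E_1\xi_K$ to $\xi_{K_1}$ and $E_2\xi_K$ to $\xi_{K_2}$, and set $\xi_K=0$.
   - For $l=1,2$, call FLUSH$(K_l)$ if $\xi_{K_l}'\Gamma_{K_l}\xi_{K_l}>\eta_{K_l}^2$.
3. Recompute the record of $K$.

The current point is represented implicitly as

$$(y,s)=(\bar y,\bar s)+\sum_KX_K\xi_K. \tag{14}$$

For the analysis, regard $\xi_O$ as growing linearly from $0$ to $\tau\xi^\circ$ during a pass, and FLUSH as acting instantaneously at its end.

*Lemma 9:* The following hold for any finite number of passes.

- (i) The stored values remain positive, and FLUSH does not change (14). Thus $(y(t),s(t))$ is continuous and piecewise affine, and it obeys (11) in each pass.
- (ii) At all times, $|y_i/\bar y_i-1|\le1/30$ and $|s_i/\bar s_i-1|\le1/30$ for all $i$.
- (iii) The number of calls FLUSH$(K)$ up to time $t$ is at most $\eta_K^{-1}\int_0^t\|(\dot y,\dot s)\|_K$, plus one if $K=O$.

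*Proof:* We show by induction that, at the start of each pass, the stored values are positive, all records are up to date, $\xi_O=0$, and

$$\|X_K\xi_K\|_K\le\eta_K\quad\text{for all }K. \tag{15}$$

This is true for the first pass. By the choice of $\tau$, (15) persists while $\xi_O$ grows. Each constraint belongs to exactly one node of each level, so (14) and (15) give (ii) during the pass.

Consider a call FLUSH$(K)$. On entry, all proper ancestors of $K$ have zero buffers. No stored value in $\mathcal C(K)$ has yet changed in this pass, so the records of $K$ and its descendants are up to date. There are two cases.

- If $K$ is internal, transferring its buffer preserves (14) by (13).
- If $K$ is a leaf, its new stored values equal those of $(y,s)$, which are positive by (ii). The change affects the maps $X$ and the records only at $K$ and its ancestors. All these nodes have zero buffers, so (14) is preserved. Their records are recomputed, children first, as the calls return.

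At the end of the pass, each node either was flushed, or was tested and found to satisfy (15), or was not touched. In the first case its buffer is zero. In the other two its record is unchanged. This completes the induction and proves (i) and (ii).

For (iii), suppose that $K\ne O$ is flushed at time $t_2$. Let $t_1$ be the time of its preceding flush, or $0$ if there is none. Between these two events, the stored values in $\mathcal C(K)$ and the buffers of the proper descendants of $K$ do not change. The buffers of $K$ and its ancestors vanish at the end of the pass at $t_1$, or initially if $t_1=0$. Those of the proper ancestors vanish again when $K$ is tested at $t_2$.

By (14), at that test $X_K\xi_K$ equals the restriction of $(y,s)(t_2)-(y,s)(t_1)$ to $\mathcal C(K)$. Therefore

$$\eta_K<\|X_K\xi_K\|_K\le\int_{t_1}^{t_2}\|(\dot y,\dot s)\|_K\,dt.$$

For the root, the corresponding integral equals $\eta_J$ in every pass that ends before $t=10$. Summing over the flushes proves (iii). ∎

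### C. Decrease of the Proximity Function

Within a pass, define

$$h_i=\bar\omega_i^{-3/2}-\bar\omega_i^{1/2},\qquad \kappa_i=\bar\omega_i^{-3/2}+\bar\omega_i^{1/2},\qquad \Omega=\|h\|^2+m,$$

and write $\Phi(t)=\Phi_\mu(y(t),s(t))$.

*Lemma 10:* In every pass,

$$\dot\Phi\le m-\tfrac12\Omega,\qquad \Phi\le\tfrac98(\Omega+m), \tag{16}$$

and, for every level $j$,

$$\sum_{K\text{ of level }j}\|(\dot y,\dot s)\|_K\le6^{1/6}\,2^{(J-j)/3}\,\Omega^{2/3}. \tag{17}$$

*Proof:* With $x=1/\bar\omega_i>0$, we have $h_i^2=x^3-2x+1/x$ and $\kappa_i^2=x^3+2x+1/x$. For $x>0$, both $x^3-6x+6\ge0$ and $x^3-3x+2\ge0$ hold. These give $\kappa_i^2\le2h_i^2+6$ and $\bar\omega_i+\bar\omega_i^{-1}\le h_i^2+2$. Hence

$$\sum_i\bar\omega_i^{-3}\le\|\kappa\|^2\le6\Omega,\qquad \sum_i(\bar\omega_i+\bar\omega_i^{-1})\le\Omega+m. \tag{18}$$

By Lemma 9(ii), $\Phi\le(30/29)^2\sum_i(\bar\omega_i+\bar\omega_i^{-1})$. This proves the second inequality in (16).

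Introduce the scaled velocities

$$a_i=\bar\omega_i^{1/2}\,\dot y_i/\bar y_i,\qquad b_i=\bar\omega_i^{1/2}\,\dot s_i/\bar s_i.$$

The second equation in (11) reads $a+b=h$. The first equation, together with $H\succeq0$ and (3), gives

$$a'b=\frac{\dot y'\dot s}{\mu}\ge\frac{\sigma\|\dot y\|^2-e'\dot y/10}{\mu}\ge-\frac{\|e\|^2}{400\,\sigma\mu}\ge-\frac m2.$$

Consequently,

$$\|a\|^2+\|b\|^2=\|h\|^2-2a'b\le\Omega. \tag{19}$$

Let $\pi_i=y_i/\bar y_i$ and $\chi_i=s_i/\bar s_i$, so that $\omega_i=\bar\omega_i\pi_i\chi_i$. In the expression

$$\dot\Phi=\sum_i(\omega_i-\omega_i^{-1})\Big(\frac{\dot y_i}{y_i}+\frac{\dot s_i}{s_i}\Big),$$

the coefficient of $a_i$ is

$$\bar\omega_i^{1/2}\chi_i-\bar\omega_i^{-3/2}\pi_i^{-2}\chi_i^{-1}.$$

By Lemma 9(ii) and $(30/29)^3-1<1/9$, this differs from $-h_i$ by at most $\kappa_i/9$. The same holds for the coefficient of $b_i$. Using $a+b=h$, the Cauchy–Schwarz inequality, (18) and (19), we obtain

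$$\dot\Phi\le-\|h\|^2+\frac{\sqrt2}{9}\|\kappa\|\sqrt\Omega\le m-\Omega+\frac{\sqrt{12}}9\,\Omega\le m-\frac\Omega2.$$

For (17), let $M=2^{J-j}$ and $\theta_K=\max_{i\in\mathcal C(K)}\bar\omega_i^{-1}$, with $\theta_K=0$ if $\mathcal C(K)$ is empty. Then

$$\|(\dot y,\dot s)\|_K^2\le\theta_K\sum_{i\in\mathcal C(K)}(a_i^2+b_i^2).$$

The $M$ nodes of level $j$ partition the constraints. By the Cauchy–Schwarz inequality and (19), the left side of (17) is at most $(\Omega\sum_K\theta_K)^{1/2}$. Finally, Hölder's inequality and (18) give

$$\sum_K\theta_K\le M^{2/3}\Big(\sum_K\theta_K^3\Big)^{1/3}\le M^{2/3}(6\Omega)^{1/3}.$$

This proves (17). ∎

### D. Operation Count

*Proof of Proposition 2:* Consider any finite number of passes, ending at a time $t\le10$. Integrating the first inequality in (16) and using $0\le\Phi(t)$ and $\Phi(0)\le32m$ gives

$$\int_0^t\Omega\le2\Phi(0)+2mt\le84m.$$

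By Hölder's inequality, $\int_0^t\Omega^{2/3}\le10^{1/3}(84m)^{2/3}$. Also, $6^{1/6}10^{1/3}84^{2/3}<56$. By Lemma 9(iii) and (17), the total number of calls of FLUSH is therefore at most

$$1+56\,m^{2/3}\sum_{j=0}^J\frac{2^{(J-j)/3}}{\eta_j}\le1+56\cdot300\cdot9\cdot2^{J/3}m^{2/3}. \tag{20}$$

Here we summed a geometric series of ratio $2^{-1/3}/0.9<8/9$.

Every pass contains a call of FLUSH, so the loop terminates, at $t=10$. Since $2^J<2(N+1)$ and $m\le(N+1)\bar m$, the bound (20) is $O(N\bar m^{2/3})$.

By Lemma 8, one call costs $O(n_s^2(n_s+\bar m))$ operations, apart from the calls that it makes. This includes the tests of its children and, for the root, the choice of $\tau$. Steps 1 and 3 of Algorithm 2 cost $O(Nn_s^2(n_s+\bar m))$. The total is $O(\mathcal W)$.

Step 3 returns the point (14) at $t=10$, which is positive by Lemma 9. By (11), the residual $s-(H+\sigma I)y-d$ equals $(1-t/10)e$ at time $t$, so it vanishes at the end.

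Combining the two inequalities in (16) gives $\dot\Phi\le\frac32m-\frac49\Phi$. Hence

$$\Phi(10)\le\tfrac{27}8m+32m\exp(-40/9)<4m.$$

This completes the proof. ∎

*Remark 1:* Two features keep $\log N$ out of the count. First, a leaf is refreshed only when a call has reached it from the root, so repairing its ancestors is paid for by calls already counted. Second, (17) decays geometrically with the level, which leaves room for thresholds whose sum is bounded independently of the depth of the tree.

## VI. Certification of Computational Complexity

*Corollary 11:* Under the standing assumptions, let $\varepsilon_g>0$, and let $\nu^\star$ be the least nonnegative integer with

$$2^{\nu^\star}\ge\min\Big\{\frac{4L_\Psi\Delta}{3\varepsilon_g},\ \frac{16L_\Psi(V^\star-\Psi(0))}{9\varepsilon_g^2}\Big\}. \tag{21}$$

Algorithm 1 finds a $(0,\varepsilon_g)$-optimal solution by iteration $\nu^\star$. The total number of operations is

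$$O\big((\nu^\star+1)\,N\,\bar m^{2/3}n_s^2(n_s+\bar m)\big).$$

*Proof:* If $\gamma=0$, the initialization returns the optimizer. Otherwise, apply Theorems 5 and 6. ∎

The corresponding iteration bound for GPAD is $\sqrt{8L_\Psi\Delta/\varepsilon_g}-2$ [1, Cor. 7]. Any uniform bound on $\Delta$ over a set of initial states, such as those in [1, Sec. VI], can be inserted in (21).

The second term in (21) needs no multiplier bound. For example, suppose that all stage and terminal costs are nonnegative and are at most $\bar\ell$ on their constraint sets. Then $V^\star-\Psi(0)\le(N+1)\bar\ell$ for every feasible initial state, including those on the boundary of the feasible set.

*Remark 2:* The improvement concerns the horizon and the accuracy. If all stage dimensions are of order $n$, an iteration of Algorithm 1 costs $O(Nn^{11/3})$. A GPAD iteration costs $O(Nn^2)$, and [12] needs $Nn^3$ times logarithmic factors per bit for linear programs of the same structure. The constant in (20) is large and has not been optimized. We make no claim about speed on small problems or about rounding errors.

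*Remark 3:* The rates in [1, Sec. IV] also cover a general strongly convex cost over a closed convex set $\mathcal Z$. Our results concern problem (1), whose stage structure they use.

## VII. An Example

The geometric rate cannot be obtained by retuning GPAD. The following is Nesterov's tridiagonal example [21, Sec. 2.1.2], written in the form (1).

Call a method *support-respecting* if it satisfies two conditions:

- It evaluates $z^y$ at points $y_{(0)}=0,y_{(1)},\dots,y_{(\nu)}$, each supported in the union of the supports of the earlier dual gradients.
- It returns an affine combination of these primal points.

This includes GPAD started at zero, with any momentum, restart rule or diagonal scaling.

*Proposition 12:* For each $\nu\ge0$ there is an instance of (1), with $n_x=n_u=\bar m=1$ and $N=\nu+1$, on which the output $z$ of every support-respecting method satisfies

$$\|[g(z)]_+\|\ge\frac{L_\Psi\Delta}{4(\nu+1)^2},\qquad \|[g(z)]_+\|_\infty\ge\frac{L_\Psi\Delta}{4(\nu+1)^{5/2}}.$$

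*Proof:* Take $x_0=1$, $x_{k+1}=u_k$, the cost $\frac12\sum_ku_k^2$, and the constraints $g_k=x_k-u_k\le0$ for $0\le k<N$. The inputs of $z^y$ are $u_k=y_k-y_{k+1}$, with $y_N=0$, so $L_\Psi\le4$. The solution is $u_k=1$, with $y_k^\star=N-k$, so $\Delta\le N^{3/2}$.

If $y_k=0$ for all $k\ge j$, then $g_k(z^y)=0$ for all $k\ge j+1$. By induction, $y_{(j)}$ vanishes at all indices $k\ge j$. The output therefore has $u_{N-1}=0$, and $\sum_kg_k(z)=x_0-u_{N-1}=1$. Hence $\|[g(z)]_+\|\ge N^{-1/2}$ and $\|[g(z)]_+\|_\infty\ge N^{-1}$, which gives the claim. ∎

## VIII. Conclusions and Future Work

For feasible linear MPC problems with convex quadratic costs, positive definite input weights and polyhedral stage constraints, the $O(1/\nu^2)$ primal rate of GPAD can be replaced by $O(2^{-\nu})$. For fixed stage dimensions and in exact arithmetic, each iteration still costs $O(N)$ operations in the worst case. The contraction factor does not depend on the horizon or the data.

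Three questions remain open here: whether the factor $\bar m^{2/3}$ can be removed without introducing logarithms, how to exploit warm starts, and how the tree recursions behave in finite precision.

## Appendix A

*Proof of Lemma 3:* The vector $\hat y=\hat y(\sigma)$ is characterized by

$$\hat y\ge0,\qquad \hat s=(H+\sigma I)\hat y+d\ge0,\qquad \hat y'\hat s=0. \tag{22}$$

The multiplier $y^\star$ satisfies the same conditions with $\sigma=0$. Multiplying $Hy^\star+d\ge0$ by $v\ge0$ gives $v'Hy^\star\ge\gamma^2>0$. Hence $Hv\neq0$.

Let $\sigma_a>\sigma_b\ge0$, with solutions $(y^a,s^a)$ and $(y^b,s^b)$ of (22), where $y^b=y^\star$ if $\sigma_b=0$. Let $\rho_a=\|y^a\|$ and $\rho_b=\|y^b\|$. Complementarity, $H\succeq0$ and the Cauchy–Schwarz inequality give

$$0\ge(y^a-y^b)'(s^a-s^b)\ge(y^a-y^b)'(\sigma_ay^a-\sigma_by^b)\ge(\rho_a-\rho_b)(\sigma_a\rho_a-\sigma_b\rho_b).$$

If $\rho_a>\rho_b$, both factors would be positive. So $\rho_a\le\rho_b$, and then $\sigma_a\rho_a\ge\sigma_b\rho_b$. This proves (i) and the first part of (ii).

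By (22),

$$-d'\hat y=\hat y'H\hat y+\sigma\rho(\sigma)^2. \tag{23}$$

With (2), this gives $V^\star-\Psi(0)\ge\Psi(\hat y)-\Psi(0)\ge\sigma\rho(\sigma)^2$, which completes (ii).

For (iii),

$$\sigma\|y-\hat y\|^2\le(y-\hat y)'(s-\hat s)=y's-y'\hat s-\hat y's\le y's.$$

For (iv), (23) gives $\sigma\rho(\sigma)^2\le v'\hat y\le\gamma\rho(\sigma)$. Multiplying $\hat s\ge0$ by $v$ gives $\gamma^2\le v'(H+\sigma I)\hat y\le2\sigma\gamma\rho(\sigma)$. ∎

## Appendix B

*Proof of Lemma 8:* For a given input, (12) is a square linear system. It suffices to show that $\xi=0$ forces the zero solution.

Let $D_k$ be the diagonal matrix with entries $\sigma+\bar s_i/\bar y_i$ for the constraints of stage $k$. For $\tau=0$, (12d) and (12e) give $F_k\delta x_k+G_k\delta u_k=D_k\delta y_{[k]}$. Together with (12a)–(12c), this yields

$$\delta\lambda_k'\delta x_k-\delta\lambda_{k+1}'\delta x_{k+1}=\begin{bmatrix}\delta x_k\\\delta u_k\end{bmatrix}'W_k\begin{bmatrix}\delta x_k\\\delta u_k\end{bmatrix}+\delta y_{[k]}'D_k\delta y_{[k]}.$$

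The left sides sum to zero over $k\in K$, because $\delta x_{k_1}=0$ and $\delta\lambda_{k_2+1}=0$. So every nonnegative term on the right vanishes. In particular $\delta y=0$, and then $\delta s=0$.

If $\delta x_k=0$, then $\delta u_k'R_k\delta u_k=0$, so $\delta u_k=0$ and $\delta x_{k+1}=0$. By induction, all states and inputs vanish. The costates then vanish by (12b).

(i) For a leaf $\{k\}$, equations (12d) and (12e) give

$$\delta y_{[k]}=D_k^{-1}(F_k\delta x_k+G_k\delta u_k)+\tau\zeta_k,$$

where $\zeta_k$ is computed componentwise. Substitution in (12c) leaves a system for $\delta u_k$ with matrix $R_k+G_k'D_k^{-1}G_k\succ0$. Solving it for the $2n_x+1$ unit inputs gives $X_K$ and $T_K$, and a matrix product gives $\Gamma_K$. The cost is $O(n_s^2(n_s+\bar m))$.

(ii) Let $k$ be the first stage of the later child $K_2$. The children's inputs are $(\delta x_{k_1},\delta\lambda_k,\tau)$ and $(\delta x_k,\delta\lambda_{k_2+1},\tau)$. The matrix $T_{K_1}$ expresses $\delta x_k$ in terms of the first, and $T_{K_2}$ expresses $\delta\lambda_k$ in terms of the second.

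These are $2n_x$ equations for $(\delta x_k,\delta\lambda_k)$. Their solutions correspond one-to-one to those of the local system of $K$, so they are nonsingular. Solving them gives the children's inputs as $E_1\xi$ and $E_2\xi$, and (13) follows. The remaining rows of $T_{K_1}$ and $T_{K_2}$ give $T_K$, and

$$\Gamma_K=E_1'\Gamma_{K_1}E_1+E_2'\Gamma_{K_2}E_2.$$

All these matrices have order $O(n_x)$, so the cost is $O(n_x^3)$.

(iii) With $\delta x_0=0$ and $\delta\lambda_{2^J}=0$, equations (12a)–(12c) are the optimality conditions defining $z^{\delta y}$ with the affine data $p,f_k,q_k,r_k$ set to zero. Their state and input components in the original stages therefore equal $z^{\delta y}-z^0$. By (2), the stacked vector with blocks $F_k\delta x_k+G_k\delta u_k$ equals $-H\delta y$. For $\tau=1$, equations (12d) and (12e) now become (11). ∎
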